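\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\pen}{pen}

\begin{document}

\title{On the Minimax Regret for Linear Bandits on Every Factor Graph of Bounded Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How the minimax regret of a linear bandit depends on its action set is an open question of Lattimore and Szepesv\'ari. We answer it, up to logarithmic factors, for the marginal polytope of every factor model of bounded arity. The interaction structure and the number of levels of each variable are arbitrary, and only the total reward is observed. Over a long horizon $n$ the minimax regret is $\widetilde\Theta(\sum_i\sqrt{nd_i})$, where $d_i$ counts the parameters that involve variable $i$. For binary variables we determine it at every horizon.
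\end{abstract}

\section{Introduction}
The minimax regret of a linear bandit in $\mathbb{R}^d$ has order $\sqrt{dn}$ on the simplex and $d\sqrt n$ on the cube. Lattimore and Szepesv\'ari \cite[Chapter 24]{LS} ask for its value on a wide range of action sets. Banerjee and Gopalan \cite{BG} carry the $d\sqrt n$ lower bound over to $l_p$ balls (the norm comparison in their proof needs $p\ge2$) and raise the case of general convex bodies.

In this article we settle the question for a class that contains the simplex and the cube and runs through all the rates between them: the marginal polytopes of factor models \cite{WJ}. An action assigns levels to $m$ variables, and its mean reward is a sum of unknown functions of at most $r$ variables each. This is the model behind graphical bandits \cite{AKS} and multivariate testing \cite{Hill}. We show that each variable costs as much as a separate multi-armed bandit, with one arm for every parameter that involves it.

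If variable $i$ has $q_i$ levels, results for finite action sets give regret $O(\sqrt{dn\sum_i\log q_i})$ \cite{BCK}, and Gaussian widths can refine this \cite{WKJ}. The lower bounds known to us for general structures either use the dimension alone or discard all interactions. They correspond to the rates $\sqrt{dn}$ and $\sum_i\sqrt{nq_i}$; the closest work, \cite{MXJ}, proves both for best arm identification. For binary variables on a $D$-regular graph, this leaves everything between $m\sqrt n$ and $m\sqrt{Dn}$ open. Computing a width does not close the gap, because adaptive algorithms beat such predictions by polynomial factors on unions of balls \cite{MXJ} and for low-rank quadratic rewards \cite{Huang}.

Our main contribution is the lower bound. We show that every marginal polytope of bounded arity has a face that projects onto a large tree of products and unions. We then show that on such a tree even the optimal value is hard to estimate. The first part borrows three ideas: equality constraints that realize graph minors \cite{CSH}, extremal expanders \cite{KS}, and disjoint connected dominating sets \cite{CGK}. The second iterates the two-prior method used to estimate $l_1$ norms \cite{LNS,CL} and support sizes \cite{WY}. For binary variables we also use priors that are non-Gaussian only in hidden directions, as in \cite{DKS}. The upper bound is a multiscale form of the argument of \cite{RV}.

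\section{Key Results}
Variable $i\in[m]$ takes values in $\{0,\dots,q_i-1\}$, with $q_i\ge2$. Let $H$ be a family of nonempty subsets of $[m]$, called \emph{factors}. We assume that $H$ contains all singletons and is closed under taking nonempty subsets. Its arity is $r=\max_{e\in H}|e|$. Let $\cF$ be the space of functions $f(a)=\sum_{e\in H}f_e(a_e)$.

An \emph{entry} is a pair $(e,u)$, where $u$ assigns nonzero levels to the variables of the factor $e$. It is \emph{on} at the action $a$ if $a_e=u$. Put
\[
w_e=\prod_{i\in e}(q_i-1),\qquad d=\sum_{e\in H}w_e,\qquad d_i=\sum_{e\ni i}w_e,\qquad \Phi=\sum_{i=1}^m\sqrt{d_i}.
\]
Let $x(a)\in\{0,1\}^d$ indicate the entries that are on. Then $\cF$ consists of the affine functions of $x(a)$, and the convex hull of the points $x(a)$ is the marginal polytope. In round $t$ the learner plays $a_t$ and sees $f(a_t)$ plus independent standard Gaussian noise. The minimax regret is
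\[
\cR_n=\inf_{\text{policies}}\ \sup_{f\in\cF,\ \|f\|_\infty\le1}\ \E\sum_{t=1}^n\big(\max f-f(a_t)\big).
\]

Write $L=\lceil\log_2(d+1)\rceil$, and note that $r\le L$. The letters $c,C$ denote universal constants that may change between occurrences. The two functions $\pm n^{-1/2}\mathbf 1\{a_1\ne0\}$ give the usual two-armed bound
\begin{equation}\label{eq:two}
\cR_n\ge c\sqrt n .
\end{equation}
In all lower bound arguments we may therefore assume that $d$ exceeds a large universal constant.

\begin{theorem}\label{thm:main}
For every $H$, all $q_1,\dots,q_m$ and every $n\ge d^{11}$,
\[
\frac{\Phi\sqrt n}{(CL)^{Cr^2}}\ \le\ \cR_n\ \le\ 10\,\Phi\sqrt{n\log\max_iq_i}.
\]
The upper bound holds for every $n\ge1$.
\end{theorem}

The proof uses \emph{sum-max trees}. These are rooted trees with all leaves at the same depth, in which each internal level consists entirely of \emph{sum nodes} or entirely of \emph{max nodes}. A set $S$ of leaves is \emph{feasible} if no two of its members have a max node as their lowest common ancestor. For leaf weights $\theta$, a \emph{query} of a feasible set $S$ returns $\sum_{\alpha\in S}\theta_\alpha$ plus standard Gaussian noise. The largest such sum is $\val(\theta)$. Define $\Psi=1$ at a leaf, $\Psi=\sum\Psi(\text{child})$ at a sum node, and $\Psi=(\sum\Psi(\text{child})^2)^{1/2}$ at a max node.

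Two variables are \emph{adjacent} if they form a factor. A \emph{wire} for a set $A$ of variables is a connected set of variables that contains a neighbour of every member of $A$.

\begin{proof}
The upper bound is Lemma \ref{lemma:upper}. We prove the lower bound in five steps.

\medskip\noindent\emph{Step 1: a uniform family of factors.}
Let $d(e)=\min_{i\in e}d_i$. Since $\sqrt{d_i}=\sum_{e\ni i}w_e/\sqrt{d_i}$,
\begin{equation}\label{eq:phi}
\sum_{e\in H}\frac{w_e}{\sqrt{d(e)}}\le\Phi\le r\sum_{e\in H}\frac{w_e}{\sqrt{d(e)}}.
\end{equation}
Keep the factors of the size $k$ that contributes most to this sum. Put each variable into one of $k$ parts at random, and keep the factors with one variable in each part. Each factor is kept with probability at least $r^{-r}$. Fix a partition that retains at least this share of the sum.

Now sort the factors by the dyadic ranges of $d(e)$ and of the numbers $q_v-1$, and keep the best class $G$. We obtain integers $K,\bar q_1,\dots,\bar q_k$ such that every $e\in G$ has $d(e)<2K$, and its variable in part $j$ has at least $\bar q_j$ nonzero levels. With $w=\prod_j\bar q_j$,
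\begin{equation}\label{eq:G}
|G|\,w/\sqrt K\ge\Phi/L^{Cr}.
\end{equation}
Every factor of $G$ contains a variable that lies in at most $2K/w$ factors of $G$.

\medskip\noindent\emph{Step 2: nested groups.}
Apply Lemma \ref{lemma:wires} to $G$. It selects one part, whose variables are called hubs, and returns disjoint pieces of $G$ with wires for their hubs. In each piece, delete the hub from every factor, keeping multiplicities, and apply the lemma to what is left. After $k$ rounds at least $|G|/L^{25r}$ factors survive.

Each survivor has lost its parts in some order. Let $G'\subseteq G$ be the survivors with the most common order, and renumber the parts so that this order is $1,\dots,k$. Then $|G'|\ge|G|/L^{26r}$. The hubs of a piece of round $j$ that occur in $G'$ form a \emph{group} of part $j$. Different pieces of one round can share only variables that were deleted in earlier rounds. Hence:
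\begin{itemize}
\item[(a)] The groups partition the variables of $G'$. Two factors of $G'$ that meet the same group of part $j$ also meet the same group of every part $j'<j$.
\item[(b)] Every group with more than one variable has $L$ wires. All wires are disjoint from each other and from the variables of $G'$.
\item[(c)] Every variable of part $k$ lies in at most $2K/w$ factors of $G'$.
\end{itemize}
For (c), note that each round deletes from a factor a variable of largest current degree, and degrees never increase. So a variable of degree at most $2K/w$ remains until the end. By (c) and \eqref{eq:G},
\begin{equation}\label{eq:deg}
\sum_{v\text{ in part }k}\sqrt{w\deg_{G'}(v)}\ \ge\ \frac{|G'|\,w}{\sqrt{2K}}\ \ge\ \frac{\Phi}{L^{Cr}}.
\end{equation}

\medskip\noindent\emph{Step 3: hashing.}
For $v$ in part $k$, arrange the factors $(v_1,\dots,v_{k-1},v)\in G'$ in a prefix tree of depth $k-1$. Apply Lemma \ref{lemma:regular} with all internal nodes treated as sum nodes. It gives a subtree with fan-outs $b_1,\dots,b_{k-1}$, all powers of two, such that $b=\prod_jb_j\ge\deg_{G'}(v)/L^{r^2}$. There are at most $L^r$ possible fan-out sequences. By \eqref{eq:deg}, some set $J$ of variables in part $k$ shares one sequence and satisfies
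\[
|J|\sqrt{bw}\ge\Phi/L^{Cr^2}.
\]

Put $b_k=1$, and give each variable $v'$ of part $j$ an independent uniform hash value $h(v')\in[b_j]$. Fix $v\in J$ and a target vector in $\prod_j[b_j]$, and descend the subtree of $v$. At level $j$, one of the $b_j$ children has the target hash value with conditional probability at least $1-1/e$. So some factor through $v$ has the target hash vector with probability at least $2^{-r}$.

Keep one factor for each $v\in J$ and each hash vector that occurs. For some choice of $h$, this gives $G''\subseteq G'$ with $|G''|\ge2^{-r}|J|b$.

\medskip\noindent\emph{Step 4: a face that projects onto a tree.}
Call a variable $v$ of $G''$ in part $j$ \emph{active} if $1\le a_v\le\bar q_j$. Its \emph{colour} is then $(h(v),a_v)$. Consider the entries $(e,u)$ with $e=(v_1,\dots,v_k)\in G''$ and $1\le u_j\le\bar q_j$. Give such an entry the word
\[
(A_1,c_1,\dots,A_k,c_k,v_k),
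\]
where $A_j$ is the group of $v_j$ and $c_j=(h(v_j),u_j)$. By Step 3 the words are distinct. Let $\cT$ be their prefix tree, with max nodes where a colour is chosen and sum nodes elsewhere. A max node of part $j$ has at most $b_j\bar q_j$ children. Applying the Cauchy--Schwarz inequality at every max node gives
\begin{equation}\label{eq:psi}
\Psi(\cT)\ge\frac{|G''|\,w}{\sqrt{bw}}\ge\frac{\Phi}{L^{Cr^2}}.
\end{equation}
By (a), a set of entries is feasible exactly when it uses at most one colour in each group.

We enforce this condition with the wires. Since $b_j\bar q_j\le d$, we can encode the colours of each part by distinct strings of $L$ bits. The \emph{bit} of a wire variable $v'$ is $\min(a_{v'},1)$. Impose two kinds of constraint:
\begin{itemize}
\item Adjacent variables of one wire have the same bit.
\item If $v$ is active, its neighbours in the $l$th wire of its group carry the $l$th bit of its colour.
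\end{itemize}
There is at most one constraint for each adjacent pair. So the number $\pen(a)$ of violated constraints belongs to $\cF$, takes values in $\{0,\dots,d\}$, and vanishes at $a=0$. Its zero set defines a face of the marginal polytope.

If $\pen(a)=0$, the active variables of a group all have the same colour. The leaves of $\cT$ that are on therefore form a feasible set.

Conversely, let $S$ be feasible. Give the variables that occur in $S$ the levels that $S$ prescribes. Write the colour of each group used by $S$ on its wires, and set every other variable to $0$. This action has $\pen(a)=0$, and it switches on a feasible set $S'\supseteq S$. An entry of $S'$ has an active last variable, so it shares that variable with an entry of $S$. By (a) the two entries have the same groups, and by feasibility of $S'$ the same colours. They are therefore equal, and $S'=S$.

\medskip\noindent\emph{Step 5: testing.}
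Take the two priors on $\theta$ from Lemma \ref{lemma:tree}, with gap $g=\Psi(\cT)/(L^{Cr^2}\sqrt n)\le d/\sqrt n$. Extend $\theta$ by zero to all entries, and set
\[
f(a)=\langle\theta,x(a)\rangle-\pen(a)/(2d).
\]
Call $\theta$ good if it satisfies the event in part (i) of that lemma. For good $\theta$ we have $\|\theta\|_1\le d^{3/2}/\sqrt n\le1/(4d)$. Hence $\|f\|_\infty\le1$ and $\max f=\val(\theta)$, and every action off the face has regret at least $1/(4d)$.

If $g\sqrt n<10$, then \eqref{eq:two} and \eqref{eq:psi} prove the theorem. Otherwise, suppose that a policy has worst-case regret at most $ng/100$. For good $\theta$ it leaves the face at most $4d^2\sqrt n$ times in expectation. Modify the environment so that an action off the face has mean reward $-\pen(a)/(2d)$. For good $\theta$, the KL divergence from the true law of the history to the modified law is at most
\[
\frac12\cdot\frac{d^3}{n}\cdot4d^2\sqrt n\le\frac{2}{\sqrt d}.
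\]
By Step 4, the modified environment can be simulated with $n$ queries to $\cT$. By Lemma \ref{lemma:tree} and Pinsker's inequality, the true histories under the two priors are within total variation distance
\[
0.05+2(0.05+d^{-1/4})<0.8.
\]
This contradicts Lemma \ref{lemma:test}. Thus $\cR_n\ge ng/100$, and \eqref{eq:psi} completes the proof.
\end{proof}

The condition on $n$ comes from the penalty. For binary variables, a different construction avoids the penalty and covers every horizon.

\begin{theorem}\label{thm:binary}
If all $q_i=2$, then for every $H$ and every $n\ge1$,
\[
\frac{\min\{n,\Phi\sqrt n\}}{(CL)^{Cr}}\ \le\ \cR_n\ \le\ 10\min\{n,\Phi\sqrt n\}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{lemma:upper} and $\cR_n\le2n$. For the lower bound, code the two levels as $\pm1$.

\medskip\noindent\emph{Step 1: choosing the variables.}
By \eqref{eq:phi}, for some $K$ at least $\Phi\sqrt K/L^2$ factors satisfy $K\le d(e)<2K$. They lie inside $U=\{i:d_i\ge K\}$, and $|U|\le\Phi/\sqrt K$. Charge each of these factors to a variable attaining $d(e)$. No variable is charged more than $2K$ times. Let $J_0$ be the set of variables charged at least $K/(2L^2)$ times. These receive at least half of the charges, so
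\[
|J_0|\ge\frac{\Phi}{4L^2\sqrt K}\ge\frac{|U|}{4L^2}.
\]

Put each variable of $U$ into a set $S$ independently with probability $p=L^{-6}$. Let $D=\lceil p^{3r}K/(2L^2)\rceil$. Let $J$ consist of the $j\in J_0\setminus S$ for which at least $D$ sets $T\subseteq S$ satisfy $T\cup\{j\}\in H$. Lemma \ref{lemma:restrict} gives $\E|J|\ge(1-p)|J_0|/2$, so $\E(|J|-L^3|S|)\ge|J_0|/4$. Fix an outcome that attains this bound and write $\ell=|J|$. Then
\[
|S|\le\ell/L^3,\qquad \ell\sqrt D\ge\Phi/L^{Cr}.
\]
If $\ell<L^3$, then $S$ is empty and $D=1$, and \eqref{eq:two} suffices. So assume $\ell\ge L^3$.

\medskip\noindent\emph{Step 2: two priors.}
For each $j\in J$ choose $D$ such sets $T$. For $y\in\{\pm1\}^S$, let $v_j(y)\in\mathbb{R}^D$ be the unit vector with coordinates $D^{-1/2}\prod_{i\in T}y_i$. Define
\[
f(a)=\Delta\sum_{j\in J}a_j\langle\theta_j,v_j(a_S)\rangle,\qquad
\Delta=\min\Big\{\frac1{3\ell},\sqrt{\frac{D}{4n(2L)^r}}\Big\}.
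\]
Under the first prior the $\theta_j$ are independent standard Gaussian vectors. For the second prior, start from the first and draw $y^*$ uniformly. Then replace each component $\xi_j=\langle\theta_j,v_j(y^*)\rangle$ by an independent draw from the law $\mu_1$ of Lemma \ref{lemma:cos}.

We have $\|f\|_\infty=\max f=\Delta\max_y\sum_j|\langle\theta_j,v_j(y)\rangle|$. Under the first prior, Gaussian concentration and a union bound over $y$ give, with probability at least $0.99$,
\[
\max f\le\ell\Delta\big(\sqrt{2/\pi}+4L^{-3/2}\big).
\]
Under the second prior, Lemma \ref{lemma:cos}(ii) and Chebyshev's inequality give, with probability at least $0.99$,
\[
\ell\Big(\sqrt{2/\pi}+\frac1{32L}-20L^{-3/2}\Big)\le\sum_j|\xi_j|\le\ell .
\]
On these two events the replacement leaves $\|f\|_\infty\le3\ell\Delta\le1$. So the priors satisfy the hypotheses of Lemma \ref{lemma:test} on $f$, with $g=\ell\Delta/(64L)$.

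\medskip\noindent\emph{Step 3: the priors cannot be told apart.}
Fix a history, let $y_t$ be the restriction of $a_t$ to $S$, and put
\[
\mathcal E_j=\Delta^2\sum_{t=1}^n\langle v_j(y_t),v_j(y^*)\rangle^2 .
\]
As a function of $y^*$, each inner product is a polynomial of degree less than $r$ with second moment $1/D$. Hypercontractivity \cite[Theorem 9.21]{OD} states that $\|P\|_s^2\le(s-1)^{\deg P}\|P\|_2^2$ for $s\ge2$ and every polynomial $P$ of uniform signs. Take $s=2L$ and use Minkowski's inequality to get $\|\mathcal E_j\|_L\le1/4$. So with probability at least $1-1/d$ over $y^*$, we have $\mathcal E_j\le1$ for all $j$.

Fix such a $y^*$. The likelihood ratio of the history, second prior to first, is at least the posterior mean of $\prod_j(1-\cos\omega\xi_j)$ under the first prior. That posterior is Gaussian. Given the history and all components of $\theta$ orthogonal to $\xi_j$, the variable $\xi_j$ is Gaussian with variance $1/(1+\mathcal E_j)\ge1/2$. The conditional mean of $1-\cos\omega\xi_j$ is then at least $1-e^{-\omega^2/4}\ge1-d^{-4}$.

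All terms of the product are nonnegative, so we may remove them one at a time. The likelihood ratio is thus at least $1-1/d$. Averaging over $y^*$ shows that the two laws of the history are within total variation distance $2/d$. Lemma \ref{lemma:test}, or \eqref{eq:two} if $g\sqrt n<10$, gives $\cR_n\ge cng$.
\end{proof}

\begin{remark}
Up to logarithms, pairwise interactions on a $D$-regular graph with $q$ levels per variable give regret $mq\sqrt{Dn}$. For binary variables, the $D$-regular graphs already realize every exponent of $d$ between $3/4$ and $1$. Products of simplices realize every exponent between $1/2$ and $1$. Treewidth plays no role: a path and a cubic expander have the same rate.
\end{remark}

\begin{remark}
The bound for finite action sets can be polynomially too large. Take binary variables with pairwise interactions among $m^{2/3}$ of them and no other interactions. Then $\sqrt{dm}\asymp m^{7/6}$, whereas $\Phi\asymp m$.
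\end{remark}

\begin{remark}
By \eqref{eq:phi}, Theorem \ref{thm:main} identifies the marginal polytopes of bounded arity on which the rate $d\sqrt n$ of \cite{BG} holds up to logarithms. They are those in which at least a $1/\mathrm{polylog}(d)$ share of the entries involve a variable with $d_i\le\mathrm{polylog}(d)$.
\end{remark}

\section{Conclusion}
For factor models of bounded arity, the numbers $d_i$ determine the minimax regret up to logarithms. We do not know whether the formula survives at arity of order $\log d$, or how far the condition $n\ge d^{11}$ can be relaxed when variables have many levels. Our upper bound is information-theoretic and makes no claim about running time.

\appendix
\section{Appendix}

\subsection{Combinatorial Lemmas}
For a multiset $F$ of factors, $V(F)$ denotes the set of variables that occur in it.

\begin{lemma}[Pieces and Wires]\label{lemma:wires}
Let $G$ be a nonempty multiset of at most $d$ factors, each consisting of one variable from each of $k\le r$ disjoint parts. There are a part, whose variables we call hubs, and sub-multisets $P_1,P_2,\dots$ of $G$, called pieces, such that:
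\begin{itemize}
\item[(i)] $\sum_t|P_t|\ge|G|/L^{25}$;
\item[(ii)] in every factor of every piece, the hub is a variable of largest degree in $G$;
\item[(iii)] every piece has a single hub, or has $L$ wires for its set of hubs;
\item[(iv)] all the wires and all the sets $V(P_t)$ are pairwise disjoint subsets of $V(G)$.
\end{itemize}
\end{lemma}
\begin{proof}
Define the volume of a set of variables as the sum of their degrees in $G$, and write $\vol(F)=\vol(V(F))$. Then $\vol(G)\le L|G|$. Classify each factor by the part and the dyadic degree of a variable of largest degree in it. The largest class $G_0$ has $|G_0|\ge|G|/L^2$, and its part supplies the hubs. For some $\Lambda$, all hubs of $G_0$ have volume at least $\Lambda$, and all variables of $G_0$ have volume below $2\Lambda$. Put $\rho=L^{-22}$.

\medskip\noindent\emph{Claim.} Every $G_1\subseteq G_0$ with $|G_1|\ge|G_0|/2$ contains nonempty $P\subseteq F$ with $|P|\ge\rho\vol(F)$, such that $P$ has a single hub or has $L$ disjoint wires inside $V(F)\setminus V(P)$.

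\medskip
Given the claim, take such a piece and delete all factors that meet $V(F)$. There are at most $|P|/\rho$ of them. Repeat until half of $G_0$ is gone. The pieces have total size at least $\rho|G_0|/2$, which proves the lemma.

To prove the claim, call a multiset of factors with a common hub a \emph{star}. If some nonempty star $F\subseteq G_1$ has $|F|\ge\rho\vol(F)$, take $P=F$. Assume from now on that there is no such star.

Choose a nonempty $F\subseteq G_1$ that maximizes $|F|^{1-1/L}/\vol(F)$. Compare it with $G_1$, and use $\vol(G_1)\le2L^3|G_1|$ and $|G_1|^{1/L}\le2$. This gives
\[
\vol(F)\le4L^3|F|\le L^4|F|.
\]
We construct $L$ disjoint connected subsets of $V(F)$, one after another. Each will have volume at most $L^{-4}|F|$. Each will also contain a neighbour of the hub of all but $3L^{-2}|F|$ factors of $F$.

\medskip\noindent\emph{A large cluster of small diameter.}
Starting from $F$, delete the factors that meet the sets built so far. There are at most $L^{-3}|F|$ of them. Let $B_0$ consist of one remaining factor, and let $B_{i+1}$ be the remaining factors that meet $V(B_i)$. Stop at the first $i$ with $|B_{i+1}|\le(1+L^{-3})|B_i|$; then $i\le L^4$. Declare $B_i$ a cluster, remove $B_{i+1}$, and repeat.

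The clusters have disjoint sets of variables. Their sizes $u_s|F|$ satisfy $\sum_su_s\ge1-2L^{-3}$. By the choice of $F$, the number $u_s^{1-1/L}$ is at most the share of $\vol(F)$ held by cluster $s$. So $\sum_su_s^{1-1/L}\le1$, and therefore
\[
\max_su_s\ge(1-2L^{-3})^L\ge1-2L^{-2}.
\]
Let $F'$ be the largest cluster. Any two of its variables are joined inside $V(F')$ by a path with at most $3L^4$ vertices.

\medskip\noindent\emph{A cheap connected set.}
For each hub consider its full star in $F'$, and put $M=L^{15}$. Call a variable \emph{wide} if it occurs in at least $M$ of these stars. Call a hub \emph{poor} if its star has fewer than $M$ wide variables.

Add up the volumes of the stars of the poor hubs. Variables that are not wide contribute at most $M\vol(F)$. Wide variables contribute at most $2M\Lambda$ per poor hub, so at most $2M\vol(F)$ in all. By our assumption on stars, the number of factors of $F'$ with a poor hub is at most
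\[
3\rho M\vol(F)\le L^{-2}|F|.
\]

Sample each variable of $F'$ independently with probability $L^{-13}$. A given set of $M$ variables is missed with probability at most $e^{-L^2}$, and there are at most $2^L$ variables. By a union bound and Markov's inequality, some sample $S$ has the following properties:
\begin{itemize}
\item every hub of $F'$ that is not poor has a wide neighbour in $S$;
\item every wide variable has a neighbouring hub in $S$;
\item $\vol(S)\le2L^{-13}\vol(F)\le2L^{-9}|F|$.
\end{itemize}
Take the hubs and wide variables of $S$, and join each of these hubs to a fixed one by a short path. There are at most $\vol(S)/\Lambda$ paths, each of volume at most $6L^4\Lambda$. The resulting set is connected and has volume at most $7L^4\vol(S)\le L^{-4}|F|$. It lies in $V(F')$, so it avoids the earlier sets. It contains a neighbour of every hub of $F'$ that is not poor, as required.

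\medskip
Finally, let $P$ consist of the factors of $F$ that avoid all $L$ sets and whose hub has a neighbour in each. Then $|P|\ge(1-L^{-3}-3/L)|F|\ge\rho\vol(F)$, which proves the claim.
\end{proof}

\begin{lemma}[Regular Subtrees]\label{lemma:regular}
A sum-max tree $\cT$ of depth $s$ with at most $d$ leaves has a subtree $\cT'$ of depth $s$ with $\Psi(\cT')\ge\Psi(\cT)/L^{s^2}$, in which the fan-out is a power of two that depends only on the level.
\end{lemma}
\begin{proof}
By induction, regularize the subtrees of the children of the root. They now have at most $L^{s-1}$ shapes. Keep the shape that contributes most to $\Psi$, and round the number of its copies down to a power of two. This loses a factor of at most $2L^{s-1}\le L^s$, and $(s-1)^2+s\le s^2$.
\end{proof}

\begin{lemma}[Random Restrictions]\label{lemma:restrict}
Let $\cL$ be a nonempty family of sets of size at most $r$ that is closed under taking subsets. Let $S$ contain each element independently with probability $p$, and let $N(S)$ count the members of $\cL$ inside $S$. Then $N(S)\ge p^{3r}|\cL|$ with probability at least $1/2$.
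\end{lemma}
\begin{proof}
Let $\pi_i$ be the fraction of the members inside $S$ that contain $i$. Closure under subsets gives $\pi_i\le1/2$, and the size bound gives $\sum_i\pi_i\le r$. Hence
\[
\frac{\mathrm d}{\mathrm dp}\E\log N(S)=\frac1p\,\E\sum_{i\in S}\log\frac1{1-\pi_i}\le\frac{3r}{2p}.
\]
Integrating gives $\E\log(|\cL|/N(S))\le\frac32r\log(1/p)$. Now apply Markov's inequality.
\end{proof}

\subsection{Statistical Lemmas}

\begin{lemma}[An Oscillating Prior]\label{lemma:cos}
Let $\omega^2=16L$, and let $\mu_0$ be the standard Gaussian law, with density $\varphi$. Let $\mu_1$ have density $(1-\cos\omega x)\varphi(x)/(1-\zeta)$, where $\zeta=e^{-\omega^2/2}$. Write $\E_i$ for expectation over $\xi\sim\mu_i$.
\begin{itemize}
\item[(i)] If $F$ is entire, maps $\mathbb{R}$ into $[0,1]$, and satisfies $|F(z)|\le e^{|z|^2/4}$, then $|\E_1F-\E_0F|\le4d^{-4}$.
\item[(ii)] $1/(4\omega^2)\le\E_1\xi_+-\E_0\xi_+\le1/\omega^2$.
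\item[(iii)] $\E_0e^{-\omega^2\xi^2}-\E_1e^{-\omega^2\xi^2}\ge1/(4\omega)$.
\end{itemize}
\end{lemma}
\begin{proof}
We use the identity $(1-\zeta)(\E_1F-\E_0F)=\zeta\,\E_0F-\E_0[F(\xi)\cos\omega\xi]$.

For (i), shifting the contour gives $\E_0[F(\xi)e^{\mathrm i\omega\xi}]=\zeta\,\E_0F(\xi+\mathrm i\omega)$. The modulus of this is at most $\sqrt2e^{-\omega^2/4}\le\sqrt2d^{-4}$.

For (ii), integration by parts gives $\int_0^\infty x\varphi(x)\cos(\omega x)\,\mathrm dx=-\varphi(0)\omega^{-2}+O(\omega^{-3})$.

For (iii), let $\beta=\E_0e^{-\omega^2\xi^2}=(1+2\omega^2)^{-1/2}$. Then $\E_0[e^{-\omega^2\xi^2}\cos\omega\xi]=\beta e^{-\omega^2\beta^2/2}\ge\beta e^{-1/4}$. So $\E_1e^{-\omega^2\xi^2}\le\beta/2$, and $\beta/2\ge1/(4\omega)$.
\end{proof}

\begin{lemma}[The Value of a Tree Is Hard to Estimate]\label{lemma:tree}
Let $\cT$ be a sum-max tree with at most $d$ leaves, depth at most $2r+1$, and at most $r$ levels of max nodes. Let $n\ge d$ and $g=\Psi(\cT)/(L^{Cr^2}\sqrt n)$. There are priors $P_0,P_1$ on $\theta$ and a number $\lambda$ such that:
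\begin{itemize}
\item[(i)] with probability at least $0.95$ we have $\|\theta\|_\infty\le\sqrt{d/n}$, together with $\val(\theta)\le\lambda$ under $P_0$ and $\val(\theta)\ge\lambda+g$ under $P_1$;
\item[(ii)] for every adaptive algorithm making $n$ queries, the laws of the history under $P_0$ and $P_1$ are within total variation distance $0.05$.
\end{itemize}
\end{lemma}
\begin{proof}
We may pass to a subtree by giving the other leaves weight zero. Apply Lemma \ref{lemma:regular}, and then reduce every fan-out below $B=L^{14r}$ to one. Together these steps divide $\Psi$ by at most $L^{Cr^2}$. Suppress the levels of fan-out one and merge consecutive levels of the same type. This changes neither $\Psi$ nor the feasible sets. The levels now alternate, and all fan-outs are at least $B$.

Let $W$ and $Q_*$ be the products of the fan-outs of the sum levels and of the max levels, so that $\Psi=W\sqrt{Q_*}$. With $Q$ running over the fan-outs of the max levels, put
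\[
\delta=\frac1{32\omega^2},\qquad T_0=\Big\lceil\frac{n}{\prod_Q\lfloor\delta Q\rfloor}\Big\rceil,\qquad\Delta=\frac{\delta}{\sqrt{T_0}}.
\]
Then $L^{-Cr}\sqrt{Q_*/n}\le\Delta\le\delta\sqrt{d/n}$.

\medskip\noindent\emph{The priors.}
Every node receives a label in $\{0,1\}$. Under $P_i$ the root has label $i$. Labels and weights are generated downwards, with fresh randomness at each node.
\begin{itemize}
\item A sum node passes its label to all its children.
\item A max node other than the root, with label $i$ and $Q$ children, draws $\xi\sim\mu_i$. It labels each child $0$ with probability $e^{-\omega^2\xi^2/Q}$ and $1$ otherwise, independently.
\item A max node at the root passes its label to one uniformly random child and labels the others $0$.
\item A leaf with label $i$ whose parent is a sum node has weight $\Delta\xi$, with $\xi\sim\mu_i$. Any other leaf with label $i$ has weight $i\Delta$; call such leaves \emph{plain}.
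\end{itemize}
The density of $\mu_1$ is at most $3\varphi$. So $\|\theta\|_\infty\le\Delta/\delta\le\sqrt{d/n}$ with probability at least $0.99$.

\medskip\noindent\emph{The values.}
Normalize the value of a node by dividing by $\Delta$ and by the size of its largest feasible set. A sum node then averages the normalized values of its children, and a max node takes their maximum. For the plain leaves and for each sum level we find numbers $v_0<v_1$ in $[0,1]$ such that every node with label $i$ has normalized value close to $v_i$.

For plain leaves, $v_i=i$ exactly. For a sum level just above the leaves, take $v_i=\E_i\xi_+$; then $v_1-v_0\ge L^{-2}$ by Lemma \ref{lemma:cos}(ii).

Suppose that the children of a max node are within $\beta$ of their numbers $v_0,v_1$. Then the node is within $\beta$ of $v_I$, where $I$ indicates that some child has label $1$. At the root, $I$ equals the label. Elsewhere, a max node with label $i$ has $I=0$ with probability $\E_ie^{-\omega^2\xi^2}$. For the sum level above it, let $v_i'$ be the mean of $v_I$ given label $i$. By Lemma \ref{lemma:cos}(iii), $v_1'-v_0'\ge(v_1-v_0)/L$.

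At each sum node we average at least $B$ independent sub-Gaussian variables, namely copies of $\xi_+$ or of $v_I$. This adds an error of at most $L/\sqrt B$, except with probability $2e^{-cL^2}$. Take a union bound over the at most $d$ sum nodes. With probability at least $0.99$, the error at the root is at most $(r+1)L/\sqrt B\le L^{-3r}/4$, while the two numbers at the root differ by at least $L^{-r-2}\ge L^{-3r}$. The values under $P_0$ and $P_1$ are therefore separated by $\frac12L^{-3r}W\Delta\ge g$. This proves (i).

\medskip\noindent\emph{Indistinguishability.}
Give each leaf the budget $T_0$. A sum node has the budget of its children, and a max node has $\lfloor\delta Q\rfloor$ times the budget of its children. The root has budget at least $n$. For a node, let $\epsilon$ be the largest total variation distance between the histories under labels $0$ and $1$, over algorithms that query its subtree within its budget.

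At a leaf that is not plain, $T_0$ observations are equivalent to one draw from $N(\delta\xi,1)$. The probability of any event extends to an entire function of $\xi$ with $|F(z)|\le e^{\delta^2(\operatorname{Im}z)^2/2}$. So $\epsilon\le4d^{-4}$ by Lemma \ref{lemma:cos}(i).

At a sum node with $b$ children, change the labels of the children one at a time. An algorithm for one child can draw the weights of the others itself. Hence $\epsilon\le b\,\epsilon_{\rm child}$.

At a max node, each query concerns a single child. Let $T$ be the budget of a child. We simulate the answers while looking up few labels.
\begin{itemize}
\item If the children are sum nodes, answer the first $T$ queries to each as if its label were $0$. If a further query to that child arrives, look up its label. Then continue with weights drawn from the posterior under that label, given the answers so far. This changes the law of the history by at most $\epsilon_{\rm child}$ per child.
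\item If the children are plain leaves, the laws of $T_0$ observations under the two labels are within $\delta$ in total variation. So they have a common mixture component of weight $1-\delta$. We look up a label only if an independent coin of bias $\delta$ selects the other component, or if the leaf is queried more than $T_0$ times. At most $3\delta Q$ coins succeed, except with probability $e^{-\delta Q}\le d^{-4}$, in which case we abort.
\end{itemize}
At most $\delta Q$ children receive more than $T$ queries. So in both cases the simulation looks up at most $\kappa=\lfloor4\delta Q\rfloor$ labels.

Away from the root, the labels are independent and identically distributed given $\xi$. The simulated history is thus a randomized function of $\kappa$ such labels. With $t=\omega^2z^2/Q$, the probability of any event extends to an entire function of $\xi$ satisfying
\[
|F(z)|\le\big(|e^{-t}|+|1-e^{-t}|\big)^\kappa\le e^{2\kappa|t|}\le e^{|z|^2/4}.
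\]
Lemma \ref{lemma:cos}(i) gives $\epsilon\le2Q\epsilon_{\rm child}+6d^{-4}$, where $\epsilon_{\rm child}$ is read as $0$ for plain leaves. At the root, the simulation finds the special child with probability at most $4\delta$, so the same bound holds with $4\delta$ added.

The product of all fan-outs is at most $d$, and so is $2^{\text{depth}}$. Solving the recursion gives $\epsilon\le10d^{-2}+4\delta$ at the root. If the tree is a single plain leaf, then $\epsilon\le\delta$ directly. This proves (ii).
\end{proof}

\begin{lemma}[Low Regret Gives a Test]\label{lemma:test}
Suppose that under each of two priors on $\cF$, with probability at least $0.95$, we have $\|f\|_\infty\le1$ together with $\max f\le\lambda$ under the first and $\max f\ge\lambda+g$ under the second. Suppose also that $g\sqrt n\ge10$. If a policy has worst-case regret at most $ng/100$, then its histories under the two priors are at total variation distance at least $0.8$.
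\end{lemma}
\begin{proof}
Compare the average observed reward with $\lambda+g/2$. The average noise exceeds $g/4$ with probability below $0.01$, and likewise for $-g/4$. When $\|f\|_\infty\le1$, Markov's inequality shows that $\sum_t(\max f-f(a_t))$ exceeds $ng/4$ with probability at most $0.04$. The two error probabilities of the test are therefore at most $0.06$ and $0.10$.
\end{proof}

\begin{lemma}[Upper Bound]\label{lemma:upper}
For all $d$ and $n$, $\cR_n\le10\,\Phi\sqrt{n\log q}$, where $q=\max_iq_i$.
\end{lemma}
\begin{proof}
By Pinsker's inequality, the regret is Lipschitz in $f$, uniformly over policies. We may therefore replace the reward class by a finite net at arbitrarily small cost. By the minimax theorem it then suffices to bound the Bayesian regret under every finitely supported prior.

Let $a^*$ be an optimal action, with ties broken by a fixed rule. Use Thompson sampling: draw $a_t$ from the posterior law $\nu$ of $a^*$. Write $\E_t$ and $I_t$ for expectation and mutual information given the past.

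For $k\ge0$ let $U_k=\{i:d_i\ge2^k\}$, and let $Z_k$ be the restriction of $a^*$ to $U_k$. Let $\cF_k\subseteq L^2(\nu)$ be spanned by the constants and the indicators of the entries inside $U_k$. Choose an orthonormal basis $\mathcal B_k$ of $\cF_k\ominus\cF_{k+1}$. Then
\[
|\mathcal B_k|\le\sum_{i\in U_k\setminus U_{k+1}}d_i\le2^{k+1}|U_k|.
\]
Let $c_\psi$ be the coefficient of $f-\E_tf$ on a basis function $\psi$. The coefficient on the constant function has mean zero. For $\psi\in\mathcal B_k$, the variable $\psi(a^*)$ is a function of $Z_k$ with second moment one. Therefore
\begin{align*}
\E_t[f(a^*)-f(a_t)]&=\sum_k\sum_{\psi\in\mathcal B_k}\E_t[c_\psi\psi(a^*)]\\
&\le\sum_k\Big(|\mathcal B_k|\sum_{\psi\in\mathcal B_k}\E_t\big[\E_t[c_\psi\mid Z_k]^2\big]\Big)^{1/2}.
\end{align*}
By Bessel's inequality, the inner sum is at most $\sum_a\nu(a)\operatorname{Var}_t(\E_t[f(a)\mid Z_k])$. Given the past and the action, the observed reward $Y_t$ is sub-Gaussian with variance proxy $2$. The Donsker--Varadhan inequality thus bounds this sum by $4I_t(Z_k;(a_t,Y_t))$.

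Summed over $t$, the expected information is at most the entropy of $Z_k$, which is at most $|U_k|\log q$. By the Cauchy--Schwarz inequality, the Bayesian regret is at most
\[
\sqrt{8n\log q}\sum_k2^{k/2}|U_k|\le\sqrt{8n\log q}\,(2+\sqrt2)\,\Phi\le10\,\Phi\sqrt{n\log q}.\qedhere
\]
\end{proof}

\end{document}
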